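# ON HIDDEN ACTIVE SERVERS AND THE OPTIMAL COMMUNICATION COST OF CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of $s$ servers holds a convex set in $\mathbb{R}^d$, and a coordinator must minimize a linear function over their intersection to accuracy $\varepsilon$. The distributed cutting-plane method of [Vempala, Wang, Woodruff '20] uses $O(sd^2\log(d/\varepsilon)\log d)$ bits, about $d$ times the cost of sending one point to every server. We prove that this factor of $d$ is necessary at high accuracy. If $\varepsilon\le s^{-d}$ and $d\log(1/\varepsilon)\le\mathrm{poly}(s)$, then every randomized protocol, with any number of rounds, needs $\Omega(sd^2\log(1/\varepsilon))$ bits. For $s\ge d^6$ we give a protocol that matches this up to a constant factor.

The same lower bound holds for minimizing a sum of $s$ smooth convex functions. Our construction also shows that linear programming needs $\Omega(sd)$ bits in the blackboard model, which matches the leading term of the best known protocol.

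## 1 INTRODUCTION

In many large optimization problems the constraints come from data that is spread over a network and cannot be collected in one place. Each of $s$ servers holds a convex set $\mathcal C_i\subseteq\mathbb R^d$, and a coordinator wants the best point of $\bigcap_i\mathcal C_i$. The study of how many bits distributed convex optimization requires goes back to Tsitsiklis & Luo (1987).

Two different methods reach nearly the same cost. The cutting-plane protocol of Vempala et al. (2020) broadcasts about $d\log(1/\varepsilon)$ cuts of about $d$ bits each. The active-server method of Anonymous (2027), which builds on Clarkson (1995), uses the fact that $d$ servers determine the optimum. It finds them by showing $O(d)$ candidate points to the whole network, and a point of accuracy $\varepsilon$ takes about $d\log(1/\varepsilon)$ bits.

Previous lower bounds for randomized protocols charge each server of a large network for at most *one* such point (Vempala et al., 2020; Alistarh & Korhonen, 2021; Ghadiri et al., 2024). One could hope that this is the truth. Successive candidates share most of their digits, and a typical server accepts all of them. This leaves a basic question: *can a convex program be solved while exchanging only a few points' worth of bits with each server, or must each server exchange $d$ times that much?*

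### 1.1 Our Contributions

We show that the factor of $d$ cannot be avoided at high accuracy, and we determine the communication complexity in that regime.

Let $Q=[-1,1]^d$, assume that $Q\cap\bigcap_i\mathcal C_i$ is non-empty, and let $\phi$ be a public linear functional with $|\phi|\le1$ on $Q$. An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of $Q$ and of every $\mathcal C_i$ whose objective value is at most $\mathrm{OPT}+\varepsilon$. Throughout, $a\ge1$ is an arbitrary fixed integer. The constant $C_0$ and all hidden constants depend only on $a$.

**The coordinator model.** Our main result is the following lower bound.

**Theorem 1.1.** *Let $d\ge C_0$ and $C_0\log s\le\log(1/\varepsilon)\le s^a/d$. Every protocol in the coordinator model that returns an $\varepsilon$-solution with probability at least $2/3$ has worst-case expected communication*

$$\Omega\left(sd\log\frac1\varepsilon\cdot\min\left\{d,\ \frac{\log(1/\varepsilon)}{\log s}\right\}\right).$$

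*This holds even if each $\mathcal C_i$ is a polyhedron whose inequalities have $2\log(1/\varepsilon)$ bits of precision.*

For $\varepsilon\le s^{-d}$ the bound is $\Omega(sd^2\log(1/\varepsilon))$, so the cutting-plane protocol is optimal up to a factor of $\log d$. In large networks, the active-server method with rounded candidates removes that factor.

**Theorem 1.2.** *For $d\ge2$ and $0<\varepsilon<1/2$, there is a protocol in the coordinator model that returns an $\varepsilon$-solution with probability at least $2/3$, using $O\big((sd^2+\sqrt s\,d^5)\log(d/\varepsilon)\big)$ bits in expectation.*

**Corollary 1.3.** *If $d\ge C_0$, $s\ge d^6$ and $d\log s\le\log(1/\varepsilon)\le s^a/d$, then the randomized communication complexity of finding an $\varepsilon$-solution is $\Theta(sd^2\log(1/\varepsilon))$.*

**The blackboard model.** Anonymous (2027) solves linear programs on a blackboard with $O(sd)$ bits, plus terms that are sublinear in $s$. This leading term is optimal.

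**Theorem 1.4.** *Let $C_0\le d\le s^a$. Solving linear programs with $3d\log s$ or more bits of precision, with probability at least $2/3$, requires $\Omega(sd)$ bits in the blackboard model.*

**Application to sums of convex functions.** The lower bound transfers to the usual formulation of federated learning.

**Theorem 1.5.** *Suppose server $i$ holds a convex function $f_i$ with $1$-Lipschitz gradient. Under the conditions of Theorem 1.1, the same lower bound holds for minimizing $\sum_if_i$ over $Q$ to additive error $\varepsilon$.*

Table 1: Randomized lower bounds at high accuracy. Here $L$ is $\log(1/\varepsilon)$ or the bit precision. The first previous bound is for exact linear feasibility with a limited number of rounds.

| Problem | **Previous Best** | **Our Work** |
|---|---|---|
| Convex programming, coordinator | $\Omega(sdL)$ (Ghadiri et al., 2024) | $\Omega(sd^2L)$, tight |
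| Sums of convex functions, coordinator | $\Omega(sdL)$ (Alistarh & Korhonen, 2021) | $\Omega(sd^2L)$ |
| Linear programming, blackboard | $\tilde\Omega(s+d^2L)$ (Vempala et al., 2020) | $\Omega(sd)$, tight for large $s$ |

### 1.2 Technical Overview

A coordinator that knew the optimum could check it with about $d\log(1/\varepsilon)$ bits per server. The difficulty must therefore come from the *order* in which the active servers are discovered. We build a program with $k$ levels, where $k=\Theta(d)$ at high accuracy. Each level has a few active servers, called its owners, and their identities unlock the next level. Three ideas show that every level costs $\Omega(d\log(1/\varepsilon))$ new bits per server.

**Hiding the owners in a matrix product.** One server holds a matrix $V$. Every other server $i$ holds a matrix $B_i$ and a noisy copy of $B_iV$. At each level it receives a claimed value for a linear measurement of the noise, and the owners are the servers whose claims are too large. A server cannot check its own claim, because it does not know $V$.

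**Enforcing the order with masked tables.** A convex program gives the servers all of their data at the start. We store the data of a level in one entry of a large random table, at an address spelled out by the previous owners. All servers add a common random mask to this entry. Each table is then uniformly random, even to someone who knows $V$, while the mask has no effect on which server's constraint is tightest. We prove that a protocol must in effect guess the address before it can use the entry.

**Rewinding to obtain a direct sum.** In hindsight, one message checks the claims of all levels, so the costs of the levels do not obviously add. We replay each level once with a flipped sign. The replays together estimate the diagonal of $B_iV$. Any large parity of these estimates corresponds to Fourier frequencies of high rank, and such frequencies are nearly uncorrelated with every short protocol.

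## 2 THE HIDDEN-OWNER GAME

We first isolate the communication problem. For a small constant $c_0>0$, set

$$L=\lfloor\log(1/\varepsilon)\rfloor,\qquad M=sdL,\qquad D=\lfloor d/2\rfloor,\qquad k=\lfloor c_0\min\{d,L/\log s\}\rfloor,$$

$$w=32(a+1),\qquad m=\lfloor(s-1)/w\rfloor,\qquad N=m^w,$$

$$\gamma=2M^7,\qquad R=M^{27},\qquad K=M^{30},\qquad A=M^{33},\qquad\sigma=2^{-L/4}.$$

We choose $c_0$ small and then $C_0$ large, and $o(1)$ denotes a quantity that tends to $0$ as $C_0$ grows. Since $M\le s^{a+1}$, these choices give

$$N\ge M^{16},\qquad 8wk\le d,\qquad K^k\le2^{L/4}.$$

They also make $s$ and $k$ larger than any prescribed constant, and every fixed power of $M$ at most $2^{L/100}$.

Server $0$ is the *keeper*. Another $wm$ servers are *clients*, divided into $w$ groups of $m$. Any remaining servers are idle. An *address* $\alpha=(\alpha^1,\dots,\alpha^w)\in[m]^w$ names one client in each group.

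We write $\mathrm{rnd}(y)=\lfloor y+u\rfloor$, where $u$ is a fresh uniform sample from $[0,1)$. The laws of $\mathrm{rnd}(y)$ and $\mathrm{rnd}(y')$ are within total variation distance $|y-y'|$.

**Problem 2.1.** Fix an address $\alpha_0$. Draw the following independently and uniformly: addresses $\alpha_1,\dots,\alpha_k$, signs $c\in\{\pm1\}^k$, a matrix $V\in[0,1]^{D\times k}$, and matrices $B_i\in[0,1]^{k\times D}$ and $E_i\in[-R,R]^{k\times k}$ for each client $i$. The keeper initially holds $V$. Client $i$ initially holds $B_i$ and

$$\Gamma_i=B_iV+\sigma E_i.$$

The clients named by $\alpha_t$ *own* level $t$. When level $t$ *opens*, the keeper receives $c_t$, and client $i$ receives the *readings*

$$Y_i(t,r)=\mathrm{rnd}\Big(\sum_{u\le t}K^{t-u}E_i(r,u)\,c_u\Big)+\gamma\cdot\mathbf 1[r=t\text{ and }i\text{ owns level }t],\qquad r=t,\dots,k.$$

We call the last term the *bonus*. Level $1$ is open at the start.

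The parties communicate as usual, and they also submit guesses to a referee at no cost. Suppose $t$ is the last open level. The referee stays silent unless a guess equals $\alpha_t$. In that case it announces $\alpha_t$ to everyone and, if $t<k$, opens level $t+1$. Before each bit that it sends, a server submits a list of at most $\lceil M^4\sqrt N\rceil$ guesses, and it submits a new list whenever this opens a level. When the communication ends, the coordinator submits one guess. The game is *won* if $\alpha_k$ is announced.

**Lemma 2.2.** *A strategy that communicates at most $\Lambda\le M^2$ bits and wins with probability at least $1/2$ has $\Lambda=\Omega(skDL)$ in the coordinator model, and $\Lambda=\Omega(sk)$ in the blackboard model.*

Section 3 reduces the game to convex programming, and Section 4 proves Lemma 2.2.

## 3 EMBEDDING THE GAME IN A CONVEX PROGRAM

### 3.1 Masked Tables

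Put $Y_i(0,r)=0$, and define the increment $y_{i,t}\in\mathbb Z^k$ by

$$y_{i,t}(r)=Y_i(t,r)-K\,Y_i(t-1,r)\quad(r\ge t),\qquad y_{i,t}(r)=0\quad(r<t).$$

Draw independent uniform masks $\mu_1,\dots,\mu_k\in\{0,\dots,A-1\}^k$. For each level $t$, the keeper and the clients each receive a table indexed by the $N$ addresses. The keeper's table $X_{0,t}$ has entries in $\{\pm1\}$, and a client's table $X_{i,t}$ has entries in $\{0,\dots,A-1\}^k$. All entries are independent and uniform, except for the *planted entries*

$$X_{0,t}(\alpha_{t-1})=c_t,\qquad X_{i,t}(\alpha_{t-1})=(\mu_t+y_{i,t})\bmod A.$$

A server's input consists of its initial data from Problem 2.1 and its $k$ tables. No server is given the masks or the addresses $\alpha_1,\dots,\alpha_k$.

### 3.2 The Constraints

The variables are $x\in\mathbb R^D$, $\xi\in\mathbb R^k$, and, for $t\in[k]$ and $g\in[w]$, a scalar $\tau_{t,g}$ and a point $p_{t,g}=(p'_{t,g},p''_{t,g})\in\mathbb R^2$. There are at most $d$ variables.

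We represent $j\in[m]$ by the point $(j,j^2)$, and an address by $w$ such points. Let $p_0$ be the constant tuple that represents $\alpha_0$. Define the affine functions

$$h_j(p)=p''-2jp'+j^2,\qquad H_\beta(p_t)=\sum_{g=1}^wh_{\beta^g}(p_{t,g}).$$

If $p_t$ represents $\alpha$, then $H_\beta(p_t)=\|\alpha-\beta\|_2^2$. This is $0$ for $\beta=\alpha$ and at least $1$ otherwise.

The keeper's constraints are, for all $t,g,j$ and all addresses $\beta$,

$$x=V\xi,\qquad|p'_{t,g}-j|\le h_j(p_{t,g}),\qquad|\xi_t-K^{-t}X_{0,t}(\beta)|\le2K^{-t}H_\beta(p_{t-1}).\tag{1}$$

Let $i$ be the $j$th client of group $g$. Its constraints are, for all $t$ and all addresses $\beta_0,\dots,\beta_{t-1}$,

$$\tau_{t,g}\ \ge\ \sum_{u\le t}K^{-u}\Big(X_{i,u}(\beta_{u-1})_t-A\,H_{\beta_{u-1}}(p_{u-1})\Big)-\frac{(\Gamma_i\xi-B_ix)_t}{\sigma}+M^5K^{-t}h_j(p_{t,g}).\tag{2}$$

The objective is the average of the $\tau_{t,g}$. Finally, we shrink the instance by a factor of $M^4$, so that its solution lies in $Q$.

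At the intended solution, the first two terms of (2) compare a client's reading with the quantity it measures. The bonus makes the owner's constraint the tightest in its group. The last term then pulls $p_{t,g}$ to the owner's name, which selects the next planted entry.

**Lemma 3.1.** *With probability at least $1-4/M$, the instance is feasible, and $\alpha_k$ is recovered from any $\varepsilon$-solution by rounding the coordinates $p'_{k,g}$. This remains true after each server relaxes and rounds its inequalities to $2L$ bits of precision.*

The next lemma says that holding the tables in advance does not help.

**Lemma 3.2.** *In either communication model, suppose a deterministic protocol with at most $\Lambda\le M^2$ bits outputs $\alpha_k$ with probability $\rho$ on the inputs of Section 3.1. Then some strategy with at most $\Lambda$ bits wins the hidden-owner game with probability at least $\rho-o(1)$.*

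Both lemmas are proved in Appendix C. With Lemma 2.2, they give the main lower bounds.

*Proof of Theorem 1.1.* Suppose a protocol has expected communication at most $\Lambda/20$. We may assume that $\Lambda\le M^2$, since $skDL\le M^2$. Stop the protocol after $\Lambda$ bits. By Markov's inequality and Lemma 3.1, it still finds $\alpha_k$ with probability at least $0.6$. By averaging, we may fix its coins. Lemmas 3.2 and 2.2 then give $\Lambda=\Omega(skDL)$. □

*Proof of Theorem 1.4.* Use the construction with $\varepsilon=2^{-\lceil d\log s\rceil}$, and with $2a+2$ in place of $a$. Then $k=\Theta(d)$ and $2L\le3d\log s$. An exact optimum is an $\varepsilon$-solution, so the same argument gives $\Lambda=\Omega(sk)$ in the blackboard model. □

## 4 THE COMMUNICATION COST OF THE GAME

### 4.1 Detecting a Single Bonus

Fix a strategy as in Lemma 2.2, and let $\Lambda'=2\Lambda/k$. For $t\in[k]$ and $0\le g\le w$, *trial $(t,g)$* is the following experiment.

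1. **Play:** Run the game until level $t$ opens. The trial fails if this never happens.
2. **Reassign:** Draw an independent uniform address $\beta$. Give the level-$t$ bonus to the clients $\beta^1,\dots,\beta^g$, in place of the owners.
3. **Continue:** With the referee silent, run until the strategy ends or is about to exceed $\Lambda'$ further bits. The trial succeeds if $\beta$ is guessed during this step.

Let $\rho_g$ be the success probability of trial $(t,g)$, averaged over $t$.

**Lemma 4.1.** *There is a group $g\in[w]$ with $\rho_g-\rho_{g-1}\ge1/(5w)$.*

*Proof.* In trial $(t,0)$, the $O(M^6\sqrt N)$ guesses are independent of $\beta$. Hence $\rho_0=o(1)$.

The play before level $t$ opens is independent of $\alpha_t$. So trial $(t,w)$ succeeds with exactly the probability that, in the real game, level $t$ opens and $\alpha_t$ is guessed within $\Lambda'$ further bits. In a winning run this happens for at least $k/2$ levels. Hence $\rho_w\ge1/4$, and the claim follows. □

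### 4.2 Estimating the Diagonal of a Matrix Product

Let $\nu$ be the probability density proportional to $(\sin(\pi y/2)/y)^4$. It has a finite first moment, and its Fourier transform, taken with respect to $e^{2\pi\mathrm i\theta y}$, is supported in $[-1,1]$.

**Problem 4.2.** Signs $c\in\{\pm1\}^k$ are public. Draw $V\in[0,1]^{D\times k}$, $B\in[0,1]^{k\times D}$ and $z\in\{0,1\}^k$ independently and uniformly. Let $Z$ be a $k\times k$ matrix of independent samples from $\nu$, multiplied by $M^{-3}$ on and below the diagonal and by $M^{24}$ above it. Alice holds $V$. Bob holds $B$ and

$$\Gamma^0=BV+\sigma W,\qquad\text{where}\quad W=Z+M^7\,\mathrm{diag}(c_1z_1,\dots,c_kz_k).$$

They output $\hat z\in\{0,1\}^k$. Their *advantage* is $\frac1k\sum_t\mathbb E\,(-1)^{\hat z_t+z_t}$.

Sending one column of $V$ essentially reveals one bit of $z$, at a cost of $O(DL)$ bits. Although Bob knows the whole product approximately, this rate cannot be improved.

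**Lemma 4.3.** *For every constant $\delta\in(0,1)$ there is a constant $\theta>0$ with the following property. If $k\le\theta D$ and $C_0$ is large enough, then every randomized protocol for Problem 4.2 with at most $\theta kDL$ bits has advantage less than $\delta$.*

On the other hand, Bob can play one client while Alice plays everyone else. They then run one trial for each level.

**Lemma 4.4.** *A strategy in the coordinator model as in Lemma 2.2 yields, for some $c$, a protocol for Problem 4.2 with $O(\Lambda/s+DL)$ bits and advantage at least $1/(8w)$.*

Both lemmas are proved in Appendix D.

*Proof of Lemma 2.2.* In the coordinator model, apply Lemma 4.3 with $\delta=1/(8w)$, taking $c_0\le\theta/3$. With Lemma 4.4, this gives $\theta kDL\le O(\Lambda/s+DL)$. Since $k$ is large, $\Lambda=\Omega(skDL)$.

In the blackboard model, take $g$ from Lemma 4.1. Trials $(t,g-1)$ and $(t,g)$ can be coupled so that they agree unless client $\beta^g$ gets a turn in Step 3. In trial $(t,g-1)$ the run is independent of $\beta^g$, so this has probability at most $(\Lambda'+1)/m$. Thus $\Lambda'\ge m/(5w)-1$, and $\Lambda=\Omega(sk)$. □

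## 5 A MATCHING PROTOCOL

For Theorem 1.2, we run the active-server method and send each candidate with $O(\log(d/\varepsilon))$ bits per coordinate. Rounding may conceal a small violation by one of the servers that determine the optimum, and this would stall the usual progress argument. We therefore enlarge every set slightly and add a small quadratic term to the objective. A candidate that nearly satisfies the determining servers is then close to the optimum, so the protocol can stop. Appendix E gives the details, together with the proof of Theorem 1.5.

## A OUR MODELS

All sets are closed, distances are Euclidean, and $\log$ has base $2$. Local computation is free and public coins are allowed. An inequality has $L$ bits of precision if its coefficients are multiples of $2^{-L}$ in $[-1,1]$.

**Coordinator Model.** The coordinator has no input and shares a private two-way channel with each server. The transcript so far determines which channel is used next, and in which direction. A server's *view* is the sequence of bits on its own channel, together with their directions.

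**Blackboard Model.** Every server's view is the whole board, and the board determines who writes next.

In both models, each bit that a server sends is a function of its input, its view and the coins. The output is a function of the transcript and the coins. If a server produces the output instead, our reductions let it announce $\alpha_k$ with $O(\log s)$ further bits.

## B ADDITIONAL RELATED WORK

Vempala et al. (2020) prove an $\Omega(sd^2L)$ bound for solving linear systems exactly with *deterministic* protocols. They also show that randomization lowers the cost of that problem to $\tilde O(sd+d^2L)$. Assadi et al. (2019) prove tradeoffs between rounds and communication for two-dimensional linear programs, and Braverman et al. (2019) study two-party linear feasibility. The closest lower bound to ours is that of Ghadiri et al. (2024), who use harmonic analysis to show that a single inner product is hard to approximate.

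Our proof draws on several established ideas. The chain of addresses is a form of pointer chasing (Nisan & Wigderson, 1993). Guessing the influential table positions is in the spirit of presampling (Unruh, 2007) and lifting (Göös et al., 2017). Isolating one random server is the symmetrization method of Phillips et al. (2012). Inequality (7) below is a continuous form of the inner-product bound of Chor & Goldreich (1988), and the passage from parities to many bits follows Viola & Wigderson (2008). The role of high-rank frequencies parallels the lower bound of Childs et al. (2021) for computing a trace from matrix-vector products.

## C MISSING PROOFS FOR THE EMBEDDING

### C.1 Proof of Lemma 3.1

We work in the coordinates of Section 3.2, before shrinking.

**The masks do not wrap around.** For $r\ge t$, the reading $Y_i(t-1,r)$ carries no bonus. Hence $|y_{i,t}(r)|\le R+1+K+\gamma\le2K$. With probability at least $1-4k^2K/A\ge1-4/M$, every mask coordinate lies in $[2K,A-1-2K]$. We assume this from now on. Reduction modulo $A$ then has no effect, and the increments telescope:

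$$\sum_{u\le t}K^{-u}X_{i,u}(\alpha_{u-1})_t=\bar\mu_t+K^{-t}Y_i(t,t),\qquad\text{where }\ \bar\mu_t=\sum_{u\le t}K^{-u}\mu_u(t).\tag{3}$$

The number $\bar\mu_t$ is the same for all clients.

**A feasible point.** Let $p_t^*$ represent $\alpha_t$, and put $\xi_t^*=K^{-t}c_t$ and $x^*=V\xi^*$. These satisfy (1).

Table entries lie in $[0,A-1]$, and $H_\beta(p^*_{u-1})\ge1$ for $\beta\ne\alpha_{u-1}$. So at this point the right side of (2) is largest when $\beta_{u-1}=\alpha_{u-1}$ for all $u$. Moreover,

$$\sigma^{-1}(\Gamma_i\xi^*-B_ix^*)=E_i\xi^*,\qquad\Big|K^t(E_i\xi^*)_r-\sum_{u\le t}K^{t-u}E_i(r,u)c_u\Big|\le\frac{2R}K=2M^{-3}.\tag{4}$$

By (3) and (4), the largest right side for the $j$th client of group $g$ equals

$$\bar\mu_t+K^{-t}\Big(\gamma\cdot\mathbf 1[j=\alpha_t^g]+M^5(j-\alpha_t^g)^2+e\Big)\qquad\text{for some }|e|\le2.$$

The bracket is at least $2M^7-2$ for the owner, and at most $M^7+2$ for every other client. Let $\tau^*_{t,g}$ be the owner's value. The resulting point satisfies all constraints, and its coordinates have absolute value at most $M^4$.

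**Near-optimal points reveal the owners.** Consider any point satisfying (1) and (2), and put $U=\sum_{t=1}^kK^{-t}H_{\alpha_t}(p_t)$. By (1), every $h_j(p_{t,g})$ is non-negative. Since $H_{\alpha_0}(p_0)=0$, it follows that

$$\sum_{u=1}^kK^{-u}H_{\alpha_{u-1}}(p_{u-1})\le U/K,\qquad\|\xi-\xi^*\|_1\le2U/K.$$

Apply (2) for the owner of level $t$ in group $g$, with the true addresses, and substitute $x=V\xi$. This gives

$$\tau_{t,g}-\tau_{t,g}^*\ \ge\ M^5K^{-t}h_{\alpha_t^g}(p_{t,g})-\frac{A+2R}{K}\,U.$$

Now sum over $t$ and $g$. Since $(A+2R)/K\le2M^3$, we obtain, for every group $g_0$,

$$\sum_{t,g}(\tau_{t,g}-\tau^*_{t,g})\ \ge\ (M^5-2wkM^3)\,U\ \ge\ U\ \ge\ K^{-k}\,|p'_{k,g_0}-\alpha_k^{g_0}|.\tag{5}$$

**Approximation and rounding.** All coefficients in (1) and (2) are at most $M^{O(1)}/\sigma$ in absolute value. An $\varepsilon$-solution therefore violates each inequality by at most $M^{O(1)}\varepsilon/\sigma$. For either sign in the absolute value, (5) was obtained by adding these inequalities with non-negative multipliers of total size $M^{O(1)}/\sigma$. For an $\varepsilon$-solution, the left side of (5) is at most $M^{O(1)}\varepsilon$. Hence

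$$|p'_{k,g_0}-\alpha_k^{g_0}|\le K^kM^{O(1)}\sigma^{-2}\varepsilon\le M^{O(1)}2^{-L/4}<1/2.$$

For the last claim, scale the inequalities of the shrunken instance by $\sigma M^{-O(1)}$, so that all coefficients lie in $[-1/2,1/2]$. Each server rounds its coefficients to multiples of $2^{-2L}$ and relaxes each inequality by $(d+1)2^{-2L}$. The feasible point above stays feasible. An $\varepsilon$-solution of the new instance still violates each original inequality by at most $M^{O(1)}\varepsilon/\sigma$, so the same conclusion holds. □

### C.2 Proof of Lemma 3.2

Fix a server, its initial data and its current view. For $0\le t\le k$, draw its tables uniformly, subject to carrying the planted entries of levels $1,\dots,t$ at their addresses. Let $\pi_t$ be the probability that these tables are *consistent*, meaning that they make the server send the bits attributed to it in the view. Let $q_t$ be the conditional probability, given consistency, that its next bit is $1$. Put $q_t=0$ if $\pi_t=0$.

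Given the masks and all the variables of Problem 2.1, the tables of different servers are independent. They stay independent given the transcript, because a transcript imposes a separate condition on each server. So the protocol's transcript has the same law as if each server sent $1$ with probability $q_k$.

**The strategy.** The masks are drawn from public coins. When $t$ levels are open, a server knows $\alpha_0,\dots,\alpha_{t-1}$ and its first $t$ planted entries, so it can compute $q_t$.

For $t<k$, define the *influence* of an address $\beta$ as $\mathbb E|q_k-q_t|$, where we set $\alpha_t=\beta$ and take the later addresses and the server's later planted entries to be independent and uniform. The server can compute this too. It submits the $\lceil M^4\sqrt N\rceil$ addresses of largest influence. If this opens a level, it repeats the step with the new value of $t$. It then sends $1$ with probability $q_t$. At the end, the coordinator submits the protocol's output.

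**Unlisted addresses have small influence.** Suppose that $\pi_t\ge2^{-3M^2}$. Put $\lambda_1=q_t$ and $\lambda_0=1-q_t$. Let $\mathcal D_b$ be the law of the tables of levels $t+1,\dots,k$, given consistency and given that the next bit is $b$. Its density with respect to the uniform law is at most $1/(\pi_t\lambda_b)$. Its relative entropy $\Delta_b$ from the uniform law, in nats, therefore satisfies

$$\lambda_0\Delta_0+\lambda_1\Delta_1\le\ln(2/\pi_t)\le3M^2.$$

Choose one uniform address in each of these tables. Let $f_b$ be the density of the chosen entries under $\mathcal D_b$, relative to the uniform law. If we identify addresses with $\mathbb Z_N$, the $N$ translates of the chosen tuple partition the table entries. Relative entropy from a product measure is superadditive, so the chosen entries have average relative entropy at most $\Delta_b/N$. By Pinsker's inequality,

$$\mathbb E|f_b-1|\le\sqrt{2\Delta_b/N},$$

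where the expectation is over uniform addresses and uniform entries.

Let $f=\lambda_0f_0+\lambda_1f_1$. Bayes' rule gives $fq_k=\lambda_1f_1$, and so

$$|q_k-q_t|\le f|q_k-q_t|+|1-f|=\lambda_0\lambda_1|f_1-f_0|+|1-f|\le2\sum_b\lambda_b|f_b-1|.$$

By concavity of the square root, the average influence is at most $2\sqrt{6M^2/N}\le5M/\sqrt N$. Every unlisted address thus has influence at most $5M^{-3}$.

**Small values of $\pi_t$ are rare.** Consider the real protocol. A single server's tables are uniform and independent of its initial data and of the addresses. For a client this is because of the masks, and for the keeper it is because $c$ is uniform. Given the server's initial data, the addresses and its first $t$ planted entries, a fixed view therefore occurs with probability at most $\pi_t$. There are at most $4^{\Lambda+1}$ views. So the probability that some server ever has some $\pi_t<2^{-3M^2}$ is at most

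$$s(k+1)\,4^{M^2+1}\,2^{-3M^2}=o(1).$$

**Coupling.** Run the protocol and the strategy with the same game variables and masks. Couple their bits optimally for as long as the transcripts agree.

Consider a moment in the *strategy's* run at which a server sends a bit with $t$ levels open. If $t=k$, the two probabilities coincide. If $t<k$, then $\alpha_t$ is unlisted. The run so far depends only on the initial data, on $\alpha_1,\dots,\alpha_t$, on the signs, readings and masks of levels up to $t$, and on private coins. Given all of these, the later addresses and this server's later planted entries are independent and uniform. The conditional expectation of $|q_k-q_t|$ is thus the influence of $\alpha_t$. This is at most $5M^{-3}$ whenever $\pi_t\ge2^{-3M^2}$.

Summing over at most $M^2$ bits, the transcripts differ with probability at most $5/M+o(1)$. So the strategy's output equals $\alpha_k$ with probability at least $\rho-o(1)$. If level $k$ is not open at that time, the output is independent of $\alpha_k$ and is correct with probability $1/N$. Otherwise a correct output wins the game. □

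## D MISSING PROOFS FOR THE GAME

### D.1 Proof of Lemma 4.3

Choose a constant $\eta\in(0,1/2)$ so small that $\sum_{q\le\eta k}\binom kq2^q\le e^{\delta^2k/8}$ for all $k$. Set $\theta=\eta/100$. Suppose that a protocol with at most $\theta kDL$ bits has advantage at least $\delta$.

We make two changes to the protocol. We append $\hat z$ to the transcript. We also let Bob first announce whether $\Gamma^0\in[-2D,2D]^{k\times k}$, and if it is not, the players output uniform bits. By Markov's inequality this happens with probability $o(1)$, so the advantage is still at least $\delta-o(1)$.

Let $\chi_t=(-1)^{\hat z_t+z_t}$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Jensen's inequality then gives

$$\sum_{T\subseteq[k]}\Big|\mathbb E\prod_{t\in T}\chi_t\Big|\ \ge\ \mathbb E\prod_{t=1}^k\Big(1+\frac\delta2\chi_t\Big)\ \ge\ e^{\delta^2k/5}.\tag{6}$$

We show that the left side is smaller than this.

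**Expanding a parity.** Write $G=\Gamma^0/\sigma$. Let $P_T(B,V,G)\in[-1,1]$ be the expectation of $\prod_{t\in T}(-1)^{\hat z_t}$ over the coins. Let $\nu_{t,b}$ be the density of $W(t,t)$ given $z_t=b$. Then

$$\mathbb E\prod_{t\in T}\chi_t=\mathbb E_{B,V}\int P_T(B,V,G)\,\Psi(G-BV/\sigma)\,dG,$$

where $\Psi$ is a product with one factor for each matrix entry. Off the diagonal, the factor is the density of the corresponding entry of $Z$. At $(t,t)$ it is $\frac12(\nu_{t,0}+\nu_{t,1})$ if $t\notin T$, and $\psi_t=\frac12(\nu_{t,0}-\nu_{t,1})$ if $t\in T$.

Fix a real Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\psi_t^{\rm lo}$ be the convolution of $\psi_t$ with $M^{-9}\Phi(\cdot/M^9)$, and let $\psi_t^{\rm hi}=\psi_t-\psi_t^{\rm lo}$. Since $\nu_{t,1}$ is a translate of $\nu_{t,0}$ by $\pm M^7$,

$$\|\psi_t^{\rm lo}\|_1\le M^{-2}\|\Phi'\|_1\le1/k,\qquad\|\psi_t^{\rm hi}\|_1\le2.$$

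The Fourier transform of $\psi_t^{\rm hi}$ is supported on frequencies of absolute value between $M^{-9}$ and $M^3$.

Expand every $\psi_t$ in this way. The left side of (6) is then at most a sum of absolute values of $3^k$ terms, one for each pair of disjoint sets $S,J\subseteq[k]$. In such a term, $T=S\cup J$, and $\Psi$ uses $\psi^{\rm hi}_t$ for $t\in S$ and $\psi_t^{\rm lo}$ for $t\in J$. The term is at most $\|\Psi\|_1\le2^{|S|}k^{-|J|}$. So the terms with $|S|\le\eta k$ contribute at most $(1+1/k)^ke^{\delta^2k/8}$ in total.

**The remaining frequencies have high rank.** Fix a term with $q=|S|>\eta k$. Let $\Theta\in\mathbb R^{k\times k}$ lie in the support of $\hat\Psi$. Its entries have absolute value at most $M^3$ on and below the diagonal, and at most $M^{-24}$ above it. Also $|\Theta(t,t)|\ge M^{-9}$ for $t\in S$.

Let $\Theta'$ be the lower triangular part of the principal submatrix on $S$. Then $|\det\Theta'|\ge M^{-9q}$ and $\|\Theta'\|\le M^4$. Put $j=\lceil q/2\rceil$, and let $\varsigma$ be the $j$th largest singular value of $\Theta'$. At least $q/2$ singular values are at most $\varsigma$, so

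$$M^{-9q}\le(M^4\varsigma)^{q/2},\qquad\text{that is,}\qquad\varsigma\ge M^{-22}.$$

The part above the diagonal has norm at most $M^{-23}$. Hence $\Theta$ has $j$ singular values that are at least $M^{-23}$. By the Cauchy–Binet formula, the squares of its $j\times j$ minors sum to at least $M^{-46j}$. There are at most $M^{2j}$ such minors. So some $j\times j$ minor of $\Theta/\sigma$ has absolute value at least $(M^{-24}/\sigma)^j\ge2^{jL/5}$.

We claim that for all functions $F_1,F_2$ bounded by $1$ in absolute value,

$$\Big|\mathbb E_{B,V}\,F_1(B)F_2(V)\,e^{-2\pi\mathrm i\langle\Theta,BV\rangle/\sigma}\Big|\ \le\ 2^{-jDL/10}\ \le\ 2^{-5\theta kDL}.\tag{7}$$

To see this, fix the rows of $B$ and the columns of $V$ that lie outside the minor. The remaining variables range over two unit cubes in $\mathbb R^{jD}$. Terms of the phase that involve only one cube can be absorbed into $F_1$ or $F_2$. What remains is a bilinear form whose determinant is the $D$th power of the minor. Cauchy–Schwarz and Plancherel's theorem bound the integral by the inverse square root of the absolute value of this determinant. This proves (7).

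**Summing up.** Since $T\ne\emptyset$, the function $P_T$ vanishes unless $G$ lies in a box of volume $(4D/\sigma)^{k^2}$. For fixed $G$ and fixed coins, the output parity is a signed sum of at most $2^{\theta kDL+k+1}$ indicators of rectangles in $(B,V)$. Also $\|\hat\Psi\|_1\le2^k(2M^3)^{k^2}$. By Fourier inversion and (7), the term is at most

$$2^{\theta kDL+k+1}\,(4D/\sigma)^{k^2}\,2^k(2M^3)^{k^2}\,2^{-5\theta kDL}\ \le\ 2^{k^2L-4\theta kDL}\ \le\ 3^{-k},$$

where the last step uses $k\le\theta D$. The left side of (6) is therefore at most $e^{1+\delta^2k/8}+1$. For large $k$, this contradicts (6). □

### D.2 Proof of Lemma 4.4

Take $g$ from Lemma 4.1. The players use public coins to draw $c$, the addresses $\alpha_1,\dots,\alpha_k$, a further uniform address $\beta$, and the strategy's public coins. Bob plays client $\beta^g$ of group $g$. Alice plays the referee and all other parties, whose data she can sample from $V$.

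**A protocol for ideal inputs.** Let $E$ be uniform on $[-R,R]^{k\times k}$ and independent of everything else. Write $S(t,r)=\sum_{u\le t}K^{t-u}E(r,u)c_u$. Suppose for now that Bob holds $B$, the matrix $\Gamma=BV+\sigma E$, and, for all $r\ge t$,

$$Y(t,r)=\mathrm{rnd}\big(S(t,r)\big),\qquad Y'(t,r)=\mathrm{rnd}\big(S(t,r)-2c_tE(r,t)\big)+\gamma z_t\mathbf 1[r=t].\tag{8}$$

Thus $Y'(t,\cdot)$ is what his readings at level $t$ would be if $c_t$ were flipped, with a bonus exactly when $z_t=1$.

The players first play the game once. Bob uses the readings $Y$, and adds the bonus at any level he owns. He reports with one bit whether each of his lists contains the address being sought. This *main run* has the law of the real game, and it is independent of $\beta$ and $z$.

Then, for each level $t$ that opened, they return to the moment when it opened and carry out Steps 2 and 3 of a trial, with $-c_t$ in place of $c_t$. Bob uses $Y'(t,\cdot)$. Alice generates the other parties' level-$t$ data, and gives the bonus to $\beta^1,\dots,\beta^{g-1}$. The play before level $t$ is independent of $c_t$. So, given $z_t$, this replay has exactly the law of trial $(t,g-1+z_t)$.

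They cut the replay off if Bob's channel carries more than $100w\Lambda'/m$ bits. They set $\hat z_t=1$ if the replay succeeds or is cut off, and $\hat z_t=0$ otherwise, including when level $t$ never opened. When $z_t=0$, the trial's run is independent of $\beta^g$. By Markov's inequality, it is then cut off with probability at most $1/(100w)$. Since

$$\mathbb E(-1)^{\hat z_t+z_t}=\Pr[\hat z_t=1\mid z_t=1]-\Pr[\hat z_t=1\mid z_t=0],$$

the advantage is at least $\rho_g-\rho_{g-1}-1/(100w)$.

The players also abandon the whole protocol if Bob's channel carries more than $100w\Lambda/m$ bits in the main run. This has probability at most $1/(100w)$. The advantage remains at least $1/(5w)-3/(100w)>1/(6w)$. Prompts, reports and announcements cost $O(1)$ bits for each simulated bit and each level. The total communication is therefore

$$O\big(w\Lambda/m+kw\Lambda'/m+k\big)=O(\Lambda/s+k).$$

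**Producing the ideal inputs.** Now let the players hold inputs to Problem 4.2. Bob draws $E^0$ uniformly from $[-R,R]^{k\times k}$ and sets $\Gamma=\Gamma^0+\sigma E^0$. Then $\Gamma=BV+\sigma E$, where $E=E^0+W$.

Let $\xi^*_u=K^{-u}c_u$. Alice sends a vector $x$ with $\|x-V\xi^*\|_\infty\le2^{-L}$, using $O(DL)$ bits. Bob computes $\kappa=\sigma^{-1}(\Gamma\xi^*-Bx)$. It satisfies

$$K^k\|\kappa-E\xi^*\|_\infty\le D\,2^{-L/2}\le M^{-3}.$$

For $r\ge t$, he sets

$$Y(t,r)=\mathrm{rnd}(K^t\kappa_r),\qquad Y'(t,r)=\mathrm{rnd}\big(K^t\kappa_r-2c_tE^0(r,t)\big).\tag{9}$$

We compare these inputs with the ideal ones in two steps. First, given $(B,V,Z,z,c)$, the matrix $E$ is uniform on a translate of $[-R,R]^{k\times k}$ by $W$. Replace it by an independent uniform matrix, keeping $E^0=E-W$. In total variation, this changes the joint law by at most

$$\mathbb E\sum_{r,t}\frac{|W(r,t)|}{2R}=O(k^2M^{24}/R)=O(1/M).$$

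Second, we have

$$-2c_tE^0(r,t)=-2c_tE(r,t)+2c_tZ(r,t)+\gamma z_t\mathbf 1[r=t],$$

and the integer $\gamma z_t$ commutes with rounding. By (4), corresponding arguments of $\mathrm{rnd}$ in (8) and (9) then differ by at most $3M^{-3}+2|Z(r,t)|$. For $r\ge t$, this has expectation $O(M^{-3})$. Summing over at most $2k^2$ roundings adds another $O(1/M)$ in total variation.

The advantage on the actual inputs is thus at least $1/(6w)-O(1/M)\ge1/(8w)$. By averaging, this holds for some fixed $c$. Since $k\le DL$, the communication is $O(\Lambda/s+DL)$. □

## E THE UPPER BOUND AND THE APPLICATION TO SUMS

### E.1 Proof of Theorem 1.2

We use two known results.

**Theorem E.1** (Vempala et al., 2020, Theorem 1.12)**.** *Suppose each of $n$ servers holds a convex subset of a ball of radius $r$ in $\mathbb R^d$. With $O(nd^2\log(rd/\eta)\log d)$ bits, they can find a point within distance $\eta$ of every set whose linear objective value is at most $\mathrm{OPT}+\eta$.*

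**Lemma E.2** (Anonymous, 2027, Lemmas 2.1 and 2.2, after Clarkson, 1995)**.** *Consider minimizing a linear function, with lexicographic tie-breaking, over a compact convex domain in $\mathbb R^d$ intersected with $s$ closed convex sets. Assume that the problem is feasible. Then some $d$ or fewer of the sets have the same optimizer as all $s$. Moreover, the optimizer for any fixed subfamily together with $r$ uniformly sampled sets lies outside at most $ds/r$ of the sets in expectation.*

Let $Q'$ and $\mathcal C_i'$ be the closed $\varepsilon/2$-neighborhoods of $Q$ and $\mathcal C_i$. Let

$$F(x)=\phi(x)+\frac{\varepsilon}{2d}\|x\|_2^2.$$

Then $|F|\le3$ on $Q'$, and $F$ is $O(1)$-Lipschitz near $Q'$. For $\mathcal T\subseteq[s]$, let $x_{\mathcal T}$ minimize $F$ over $Q'\cap\bigcap_{i\in\mathcal T}\mathcal C_i'$. Note that $\phi(x_{\mathcal T})\le F(x_{\mathcal T})\le\mathrm{OPT}+\varepsilon/2$.

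Both cited results apply in dimension $d+1$, with the domain $\{(x,y):x\in Q',\ F(x)\le y\le3\}$ and the objective $y$. In particular, some set $\mathcal B$ of at most $d+1$ servers has $x_{\mathcal B}=x_{[s]}$.

**Stability.** Let $\eta\le\varepsilon/2$. Suppose that $x$ is within $\eta$ of $Q'$ and of each $\mathcal C_i'$ with $i\in\mathcal T$, and that $F(x)\le F(x_{\mathcal T})+O(\eta)$. We claim that

$$\|x-x_{\mathcal T}\|_2=O\big(\sqrt{d\eta}/\varepsilon\big).\tag{10}$$

Take $o\in Q\cap\bigcap_i\mathcal C_i$. Every enlarged set contains the ball of radius $\varepsilon/2$ around $o$. So $x'=(1-2\eta/\varepsilon)x+(2\eta/\varepsilon)o$ is feasible for $\mathcal T$, and $F(x')\le F(x_{\mathcal T})+O(\eta/\varepsilon)$. Strong convexity gives $\frac\varepsilon{2d}\|x'-x_{\mathcal T}\|_2^2=O(\eta/\varepsilon)$. Since $\|x-x'\|_2=O(\sqrt d\,\eta/\varepsilon)$, the claim follows.

**The protocol.** Let $\delta$ be a small constant multiple of $\varepsilon^4/d$. Start with $\mathcal T=\emptyset$, and repeat the following at most $d+2$ times.

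1. Add $\min\{s,\lceil\sqrt{sd}\rceil\}$ uniformly sampled servers to $\mathcal T$.
2. Run Theorem E.1 on $\mathcal T$ with accuracy $(\varepsilon/d)^{O(1)}$. By (10), this yields a point $\tilde x$ within $\delta$ of $x_{\mathcal T}$, with $O(\log(d/\varepsilon))$ bits per coordinate.
3. Send $\tilde x$ to every server. Server $i$ reports whether $\mathrm{dist}(\tilde x,\mathcal C_i')$ exceeds $\delta$, and whether it exceeds $\varepsilon/2$.
4. If no distance exceeds $\varepsilon/2$, output $\tilde x$. Otherwise, add to $\mathcal T$ all servers whose distance exceeds $\delta$.

Any output is an $\varepsilon$-solution. Suppose that in some round no server of $\mathcal B$ has distance above $\delta$. Since $F(x_{\mathcal T})\le F(x_{\mathcal B})$, inequality (10) for $\mathcal B$ gives $\|\tilde x-x_{[s]}\|_2\le\varepsilon/2$, and the protocol stops. Every other round adds a new member of $\mathcal B$ to $\mathcal T$. So $d+2$ rounds suffice.

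For each server added in Step 4, the set $\mathcal C_i'$ does not contain $x_{\mathcal T}$. By Lemma E.2, the final set $\mathcal T$ has expected size $O(d^{3/2}\sqrt s)$. We abort if its size exceeds this bound by a large constant factor. Any failure probability in Step 2 can be reduced to $1/(100d)$ by taking coordinatewise medians of $O(\log d)$ runs.

In total, Step 2 costs $O(\sqrt s\,d^{9/2}\log^2d\cdot\log(d/\varepsilon))$ bits and Step 3 costs $O(sd^2\log(d/\varepsilon))$ bits. □

### E.2 Proof of Theorem 1.5

Let $\varepsilon_0=2\varepsilon^{1/3}$. Given a convex program, server $i$ forms

$$f_i(x)=\frac12\,\mathrm{dist}(x,\mathcal C_i)^2+\frac{\varepsilon_0^2}{8s}\,\phi(x).$$

This function is convex and has a $1$-Lipschitz gradient. Suppose that $x\in Q$ minimizes $\sum_if_i$ to additive error $\varepsilon=\varepsilon_0^3/8$. Comparing $x$ with an optimum of the program gives

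$$\frac12\sum_i\mathrm{dist}(x,\mathcal C_i)^2+\frac{\varepsilon_0^2}8\big(\phi(x)-\mathrm{OPT}\big)\le\frac{\varepsilon_0^3}8.$$

Hence $\phi(x)\le\mathrm{OPT}+\varepsilon_0$. Since $|\phi|\le1$ on $Q$, every distance is also at most $\varepsilon_0$. So $x$ is an $\varepsilon_0$-solution. After enlarging $C_0$, Theorem 1.1 applies with $\log(1/\varepsilon_0)=\Theta(\log(1/\varepsilon))$. □

## F LIMITATIONS AND FUTURE DIRECTIONS

**Moderate Accuracy.** Our bounds match only when $\log(1/\varepsilon)=\Omega(d\log s)$, because each level uses $\Theta(\log s)$ bits of accuracy. For $\varepsilon=1/\mathrm{poly}(s)$, Theorem 1.1 gives only $\Omega(sd\log(1/\varepsilon))$. We also require $d\log(1/\varepsilon)\le\mathrm{poly}(s)$, so that a constant number of owners can spell out an address that is hard to guess.

**Exact Solutions and Sums.** Theorem 1.1 applies to exact linear programming, where the protocols of Vempala et al. (2020) and Anonymous (2027) have leading term about $sd^3L$. We do not close that gap. We also give no matching upper bound for Theorem 1.5.

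**Number of Constraints.** Our hard sets have descriptions of size $\mathrm{poly}(s)$ and efficient separation oracles, since the maximum in (2) splits over the levels. They may nevertheless have $s^{\Theta(d)}$ defining inequalities. We do not know whether polynomially many inequalities per server suffice for the same lower bound at accuracy $\varepsilon$.
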